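# How Much Can a Smart Lottery Gain? Bounded Average Rank with Ex-post Stability in Uniform Random Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A smart lottery replaces Deferred Acceptance (DA) with single tie-breaking by a lottery over weakly stable matchings that every student weakly prefers in the sense of stochastic dominance. Aziz, Biró, Csáji and Demeulemeester proposed this mechanism, showed that optimizing it is NP-hard, and measured its gains experimentally. We determine the order of these gains in a random market with $n$ students, $n$ schools of unit capacity and uniform preferences. Each student belongs to the highest priority class of each school independently with a fixed probability $\rho>0$.

With complete lists, the expected average rank is $\ln n+O(1)$ under DA and $O(1)$ under the optimal smart lottery. As $n\to\infty$, a suitable smart lottery leaves a share $e^{-\Theta(k)}$ of the students outside their first $k$ choices. Every Pareto-improvement made after the ties are broken, stable or not, leaves a share $\Omega(k^{-1/\rho})$. Without priorities and with lists of length $\ell$, the limiting share of unassigned students falls from $\Theta(1/\ell)$ to $e^{-\Theta(\ell)}$. With complete lists, a bounded expected average rank can be reached in polynomial time, with exact dominance if there are no priorities and up to an inverse-polynomial additive error otherwise.

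## 1 Introduction

A school district with coarse priorities typically breaks ties by a lottery and then runs DA [12]. The resulting inefficiency can be repaired at two moments. An *ex-post* method waits for the draw and Pareto-improves the realized matching. Stable improvement cycles [10] and Efficiency-Adjusted DA (EADA) [14] are of this kind. An *ex-ante* method redesigns the lottery itself.

Aziz, Biró, Csáji and Demeulemeester [3] proposed an ex-ante method called DA-PIRMES. Among the lotteries over weakly stable matchings that stochastically dominate DA for every student, it selects one of minimum average rank. In their experiments it gains substantially more than stable improvement cycles. On data from Ghent it also reduces the number of unassigned students, which no ex-post method can do. The following variant of their first example shows how this happens.

**Example 1.** There are three schools $a,b,c$ of unit capacity and no priorities. The four students have the lists
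$$1: a\succ c,\qquad 2: a,\qquad 3: b\succ c,\qquad 4: b.$$
Under DA with a single lottery, everybody obtains her first choice with probability $1/2$. School $c$ stays empty when students 1 and 3 both win, so each of them obtains $c$ with probability $3/8$. Every realized matching is Pareto-efficient.

Now toss a fair coin between $\{(1,a),(3,c),(4,b)\}$ and $\{(1,c),(2,a),(3,b)\}$. The first-choice probabilities are unchanged, and students 1 and 3 each obtain $c$ with probability $1/2$.

Examples and experiments leave open how large this effect is. A smart lottery must respect a separate guarantee for every student and every rank, and each matching it uses must be stable. These constraints might leave room only for small corrections. We show that in uniform random markets they allow ranks of the same order as an unconstrained planner can achieve.

### Contributions

Our market has $n$ students, $n$ schools of unit capacity, and independent uniform preferences. Each student is in the highest priority class of each school independently with a fixed probability $\rho\in(0,1]$. This covers i.i.d. priority scores from any fixed finite set. For $\rho=1$ there are no priorities, and DA is Random Serial Dictatorship (RSD).

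**Theoretical results.** The table summarizes Theorems 1–3. All entries are expectations. In the last two rows, $n\to\infty$ first.

| | DA | Any ex-post improvement | Smart lottery | Unconstrained optimum |
|---|---|---|---|---|
| Average rank, complete lists | $\ln n+O(1)$ | $\ln n+O(1)$ if $\rho=1$ | $O(1)$ | $O(1)$ |
| Share outside the first $k$ choices, complete lists | $\Theta(1/k)$ | $\Omega(k^{-1/\rho})$ | $e^{-\Theta(k)}$ | $e^{-\Theta(k)}$ |
| Share unassigned, lists of length $\ell$, $\rho=1$ | $\Theta(1/\ell)$ | $\Theta(1/\ell)$ | $e^{-\Theta(\ell)}$ | $e^{-\Theta(\ell)}$ |

Dominance and stability hold exactly, in every realized market. The hidden constants depend on $\rho$ and are very large, so the results concern orders of growth.

The proof uses the weakness of DA as a resource. A share of order $1/j$ of the students is rejected by their first $j$ choices. Since $\sum 1/j$ diverges, even unpopular schools receive many applications from unlucky students. After pooling different draws, we can use this excess demand to reassign probability along short chains.

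**Algorithmic results.** With complete lists, one linear program over sampled DA outcomes attains a bounded expected average rank (Theorem 4). It dominates DA exactly if $\rho=1$. Otherwise it does so with high probability, up to any inverse-polynomial additive error.

## 2 Related Work

The closest work is [3], which contains complexity results and experiments but no asymptotic bound on the gains. Ex-post stability is due to Kesten and Ünver [16]. Okumura [23] constructs constrained-efficient lotteries that need not dominate DA. Bronfman et al. [6] and Kesten, Kurino and Nesterov [15] improve RSD ex ante.

Bogomolnaia and Moulin [5] observed that RSD can be stochastically dominated. Manea [19] proved that this happens at almost all profiles when there are many object types. Our results for $\rho=1$ give the size of the loss in the balanced uniform market. With few object types and many copies of each, the loss vanishes [7]. Erdil [9] and Csáji and Pejó [8] dominate RSD while keeping strategy-proofness. We impose no incentive constraint, and [3] shows that constrained-efficient smart lotteries cannot be strategy-proof.

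Logarithmic average ranks are known for DA [27, 17], RSD [18] and Immediate Acceptance [24]. Rank-minimizing assignments have bounded average rank [22, 25], but they need not be stable, and they may leave individual students worse off than DA does. We obtain the same order with both guarantees. Ortega et al. [26] count the students who can be improved ex post under strict random priorities. Single and multiple tie-breaking are compared in [1, 2].

We borrow three techniques:

- The coupon representation of DA is due to Wilson [27] and Knuth [17].
- Bounding dual prices through expansion is familiar from the random assignment problem [11].
- Transferring estimates to a conditioned product measure is in the spirit of Marton [20].

## 3 Preliminaries

A matching is *weakly stable* if no student prefers to her assignment a school that is empty or holds a student of strictly lower priority. A random matching is *ex-post stable* if it is a convex combination of weakly stable matchings. We say that $q$ *weakly sd-dominates* $p$ if, for every student and every $k$, her probability of receiving one of her first $k$ choices is at least as large under $q$ as under $p$.

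As in [3], being unassigned has rank $n+1$. We write $\mathrm{avgrank}(q)$ for the average expected rank. We write $\mathrm{tail}_k(q)$ for the expected share of students who do not receive one of their first $k$ choices.

### 3.1 The Random Market

There are $n$ students and $n$ schools of capacity one. Each student orders the schools independently and uniformly, and finds her first $\ell$ schools acceptable.

Each student-school pair is *top* independently with probability $\rho$. At each school, the top students form the highest indifference class. The others follow according to an arbitrary weak order, fixed independently of all other randomness.

We always assume that $\ell=n$ or $\rho=1$.

A *draw* is a uniformly random $x\in[0,1]^n$. Ties are broken in favor of larger $x_i$. Let $M_x$ be the outcome of student-proposing DA, and let $t_i$ be the rank of student $i$ in it. The symbols $\mathbb P_x$ and $\mathbb E_x$ refer to the draw in a fixed market, while $\mathbb P$ and $\mathbb E$ refer to all randomness.

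The random matching of DA is $p=\mathbb E_xM_x$. DA-PIRMES minimizes $\mathrm{avgrank}$ over the ex-post stable random matchings that weakly sd-dominate $p$. An *ex-post improvement* of $p$ is obtained by replacing each $M_x$ with a matching that every student weakly prefers.

All constants are positive and depend only on $\rho$. The values of $c$ and $C$ may change between occurrences. We write *w.h.p.* for "with probability at least $1-Cn^{-c}$". Proofs assume that $n$ is large, since the remaining cases are absorbed by the constants.

An *entry* of a student is a school in her order, together with the information whether the pair is top. We reveal entries one at a time. Given the past, her next entry is uniform among the schools she has not yet listed, and is top with probability $\rho$.

For a set $T$ of schools, let $r_i(T)$ be the position of the first top entry of $i$ in $T$, or $n+1$ if there is none. Sampling without replacement gives no larger expectation of a convex function of the sum than sampling with replacement [13, Theorem 4]. Hence
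$$\mathbb P(r_i(T)>j)\le e^{-\rho|T|j/n}.\tag{1}$$

Suppose that changing one coordinate of $x$ changes $f(x)$ by at most $a$. Then $\mathbb E_xe^{\lambda(\mathbb E_xf-f)}\le e^{\lambda^2na^2/8}$ [21]. Applying Jensen's inequality on an event $\Sigma$ and optimizing $\lambda$ gives
$$\mathbb E_x[f\mid\Sigma]\ge\mathbb E_xf-a\sqrt{\tfrac n2\ln\big(1/\mathbb P_x(\Sigma)\big)}.\tag{2}$$

### 3.2 DA and Serial Dictatorship

The *exception set* $\sigma=\sigma(x)$ consists of the pairs of $M_x$ that are not top. Let $Z$ be its set of students, $D$ its set of schools, and $d=|\sigma|$. If $\rho=1$, then $\sigma$ is empty.

For a set $Y$ of students, let $\mathrm{SD}(x,Y)$ be the following procedure. The students outside $Y$ are called in decreasing order of $x_i$. Each takes her best free acceptable school at which she is top, if there is one. Let $\bar t_i$ be the rank of $i$ in $\mathrm{SD}(x,\emptyset)$.

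**Lemma 1.** *Deleting a student from $\mathrm{SD}$ adds at most one school to the free set at each later moment, and removes none. Moreover, $M_x\setminus\sigma$ is the outcome of $\mathrm{SD}(x,Z)$, and $t_i\le\bar t_i$ for all $i$.*

*Proof.* Let $F\subseteq F'$ be the free sets in two runs, with $|F'\setminus F|\le1$. Either the next student behaves identically in both runs, or she takes the extra school from $F'$ and at most one school from $F$. In both cases the relation persists.

If $i$ is top at $s$ and prefers $s$ to $M_x(i)$, then $s$ holds a top student with a larger lottery number. Induction along the order gives the second statement. All such schools $s$ are taken before the turn of $i$ in $\mathrm{SD}(x,Z)$, and hence also in $\mathrm{SD}(x,\emptyset)$. This gives the third. ∎

The $u$-th student from the end faces at least $u$ free schools. For $j\le\ell$, inequality (1) shows that she has $\bar t_i>j$ with conditional probability at most $e^{-\rho uj/n}$. Summing over $u$ and applying the Chernoff bound,
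$$\mathbb E\,\#\{i:\bar t_i>j\}\le\frac n{\rho j},\qquad \mathbb P\Big(\#\{i:\bar t_i>j\}>\frac{2n}{\rho j}\Big)\le e^{-n/(3j)}.\tag{3}$$
Given $x_i$, her position $u$ stochastically dominates $\mathrm{Bin}(n,x_i)$. Therefore
$$\mathbb P(\bar t_i>j\mid x_i)\le e^{-\rho x_ij/2}.\tag{4}$$

## 4 Theoretical Results

Proofs not given in this section appear in Appendix A.

### 4.1 The Limits of Ex-post Improvements

Let $H_u=1+1/2+\dots+1/u$, so that $H_0=0$ and $H_u\le\ln(2u+1)$. For $k\le\ell$, DA makes $Q_k=\sum_i\min(t_i,k)$ proposals of rank at most $k$.

**Lemma 2.** *Let $k\le\min(\ell,n-1)$. Let $U_k$ be the number of schools that receive no proposal of rank at most $k$, and $U'_k$ the number that receive no top proposal of rank at most $k$. Then*
$$\mathbb EH_{U_k}\ge H_n-\frac{\mathbb EQ_k}{n-k},\qquad \mathbb EH_{U'_k}\ge H_n-\frac{\rho\,\mathbb EQ_k}{n-k}.$$

*Proof.* Run DA one proposal at a time. When $u$ schools have received no proposal of rank at most $k$, the next such proposal reaches one of them with probability at most $u/(n-k)$. In that case $H_u$ falls by $1/u$. Summing the expected decrements gives the first inequality. For the second, the probability has an additional factor $\rho$. ∎

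**Theorem 1.**

*(a) If $\ell=n$, then $\mathbb E\,\mathrm{avgrank}(p)=\ln n+O(1)$.*

*(b) Let $\ell=n$ or $\rho=1$, and let $k\le\min(\ell,\sqrt n)$. Every ex-post improvement $p'$, stable or not, satisfies $\mathbb E\,\mathrm{tail}_k(p')\ge ck^{-1/\rho}-1/n$. If $\rho=1$, then $p'=p$.*

*(c) Every choice of a random matching $q$ satisfies $\mathbb E\,\mathrm{tail}_k(q)\ge(1-k/n)^n$ for $k\le\ell$.*

*Proof.* Part (a) is proved in Appendix A. For (b), a student can be improved only to a school to which she proposed. Hence at most $n-U_k$ students receive one of their first $k$ choices. By (3), $\mathbb EQ_k\le n+(n/\rho)(1+\ln k)$. Lemma 2 and Jensen's inequality give
$$\ln(2\,\mathbb EU_k+1)\ge\ln n-\rho^{-1}\ln k-C,$$
which proves the bound. If $\rho=1$, each $M_x$ is the outcome of a serial dictatorship and is Pareto-efficient.

For (c), a school is outside the first $k$ choices of every student with probability $(1-k/n)^n$. ∎

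### 4.2 Pooling Draws without Losing Stability

We will exchange probability only between draws that have the same exception set.

Let $\ell=n$, and let $\sigma$ occur with positive probability. Call a top pair $(i,s)$ with $i\notin Z$ and $s\notin D$ *safe* if the following holds: at no school of $D$ that $i$ prefers to $s$ does she have strictly higher priority than its partner in $\sigma$. Let $\mathcal F(\sigma)$ be the polytope of doubly stochastic matrices that equal one on $\sigma$ and are otherwise supported on safe pairs. It contains every DA outcome with exception set $\sigma$.

**Lemma 3.** *Every matrix in $\mathcal F(\sigma)$ is ex-post stable.*

*Proof.* By the Birkhoff–von Neumann theorem, it decomposes into perfect matchings in $\mathcal F(\sigma)$. Consider one of them. A school outside $D$ holds a top student, so it cannot block. A school in $D$ cannot block with a student outside $Z$, by safety. It cannot block with a student in $Z$, because both have the same partners as in a DA outcome. ∎

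The next lemma shows that exception sets are small and that the very largest ranks contribute little.

**Lemma 4.** *(a) There is $\gamma\in(0,\rho/8]$ such that $d_*=n^{1-\rho+\gamma}$ satisfies $\mathbb E\min(d,d_*)\le Cn^{1-\rho}$. In particular, $d<d_*$ w.h.p.*

*(b) If $\ell=n$ and $\tau=\lceil n^\rho\rceil$, then $\mathbb E\sum_i(t_i-\tau)^+\le Cn$ and $\mathbb E(\sum_it_i)^2\le Cn^2\ln^2n$.*

### 4.3 Excess Demand

Put $K_*=\min(n^{\rho/8},\ell/20)$. In a given market, a draw is *regular* if for every positive integer $j\le K_*$, at least $n/(40j)$ students have both $x_i\le1/(20j)$ and $t_i>j$.

**Lemma 5.** *The draw is regular w.h.p.*

For $K\le\ell$, the number of students who make a top proposal to $T$ among their first $K$ proposals is
$$g_K(T,x)=\#\{i:r_i(T)\le\min(t_i,K)\}.$$
In any one draw, some sets of schools receive few such proposals. We show that in a typical market, no fixed small set does so for more than a tiny proportion of the regular draws. Let $R_m=\lceil\ln(en/m)\rceil$.

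**Lemma 6.** *There are a constant $c_1$ and an integer $J_0$ such that w.h.p. the market has the following property. Let $|T|=m\ge1$, let $J\ge J_0$ be an integer, and suppose that $K=2^JR_m$ satisfies $K\le K_*$ and $mK^2\le n$. Then*
$$\mathbb P_x\big(x\text{ is regular and }g_K(T,x)<8m\big)\le e^{-c_1Jm}.$$

*Proof.* Fix $T$ and $J$, and write $R=R_m$. Let $\xi$ be the probability on the left, viewed as a function of the market. Then $\mathbb E\xi^R$ is the probability that $R$ independent draws are all regular and all have $g_K<8m$. We bound this probability by running DA for these draws in turn, revealing each entry when it is first needed.

*Many entries are revealed.* Let $j=2^hR$ with $1\le h\le J$, and put $\mu=R/(20j)\le1/40$. Let $Y_i$ be the number of draws in which $x_i\le1/(20j)$. The $Y_i$ are independent, and
$$\mathbb Ee^{(Y_i-1)^+}\le1+\sum_{y\ge2}\frac{\mu^ye^{y-1}}{y!}\le1+2\mu^2\le e^{\mu/20}.$$
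Thus $\sum_i(Y_i-1)^+\le n\mu/4$, except with probability $e^{-n\mu/5}\le e^{-JRm/100}$. Here we used $n/j\ge mK\ge mJ$.

If all draws are regular, there are at least $n\mu/2$ student-draw pairs with $x_i\le1/(20j)$ and $t_i>j$. They then involve at least $n\mu/4$ distinct students. Each of these students reveals her $j/2$ entries at positions in $(j/2,j]$. Summing over $h$, at least $JRn/160$ entries at positions at most $K$ are revealed.

*Many of them hit $T$.* Call such an entry *clean* if no earlier entry of the same student lies in $T$. Except with probability $e^{-mK/3}\le e^{-JRm/3}$, at most $2mK$ students have a school of $T$ among their first $K$ entries. Then at most $2mK^2\le2n$ entries are not clean. For $J\ge640$, at least $JRn/320$ clean entries remain.

Given the past, a clean entry is a top entry in $T$ with probability at least $\rho m/n$. Let $J\ge5120/\rho$. By the Chernoff bound, the probability that there are at least $JRn/320$ clean entries but fewer than $8Rm$ such hits is at most $e^{-\rho JRm/2560}$. Distinct hits belong to distinct students, so $8Rm$ hits force $g_K\ge8m$ in some draw.

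We conclude that
$$\mathbb E\xi^R\le(J+2)e^{-\rho JRm/2560}\le e^{-2c_1JRm}$$
for $c_1=\rho/6000$ and $J_0$ large. Markov's inequality gives $\mathbb P(\xi>e^{-c_1Jm})\le e^{-c_1JRm}$.

There are at most $e^{Rm}$ sets of size $m$, and $Rm\ge\ln n$. If also $c_1J_0\ge4$, the sum over all $T$ and $J$ is $O(n^{-2})$. ∎

Fix $\delta\in(0,1/4)$ so small that $m(2^{J_0}R_m)^2\le n$ whenever $m\le\delta n$. For $|T|\ge\delta n$, inequality (1) gives $\mathbb Ee^{\rho\delta r_i(T)/2}\le C$. A union bound over the $2^n$ sets shows that, for some constant $C_1$, w.h.p.
$$\sum_ir_i(T)\le C_1n\quad\text{for all }T\text{ with }|T|\ge\delta n.\tag{5}$$

A pair consisting of a market and an exception set $\sigma$ is *good* if:

- the market satisfies (5) and the property in Lemma 6;
- $d<d_*$ and $\mathbb P_x(\sigma)\ge n^{-2d-2}$;
- $\mathbb P_x(x\text{ is regular}\mid\sigma)\ge3/4$.

There are at most $n^{2d}$ exception sets of size $d$. Hence those of probability below $n^{-2d-2}$ have total probability $O(1/n)$. Together with Lemmas 4–6 and Markov's inequality, this shows that the realized pair is good w.h.p.

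For a set $T$ of schools disjoint from $D$, define the pooled demand
$$\Gamma_K(T)=\mathbb E_x\big[\#\{i\notin Z:r_i(T)\le\min(t_i,K)\}\ \big|\ \sigma\big].$$
Let $K(m)=2^JR_m$, where $J=J_0$ if $m\ge n^{1-\rho/2}$, and $J=\lfloor(\rho/16)\log_2n\rfloor$ otherwise.

**Lemma 7.** *There is a constant $C_0$ such that the following holds for every good pair, with $m_0=\lceil C_0(d+1)\rceil$. If $T$ is disjoint from $D$, has size $m\in[m_0,\delta n]$, and $K(m)\le\ell/20$, then $\Gamma_{K(m)}(T)\ge3m$.*

*Proof.* In both cases $K(m)\le n^{\rho/8}$ and $mK(m)^2\le n$. Lemma 6 gives
$$\mathbb P_x\big(x\text{ is regular and }g_{K(m)}(T,x)<8m\ \big|\ \sigma\big)\le n^{2d+2}e^{-c_1Jm}.$$
If $m\ge n^{1-\rho/2}$, the right side is at most $1/4$ because $d<n^{1-7\rho/8}$. Otherwise it is at most $1/4$ because $J\ge c\ln n$ and $C_0$ is large. So $g_{K(m)}\ge8m$ with conditional probability at least $1/2$. Hence $\Gamma_{K(m)}(T)\ge4m-d\ge3m$. ∎

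For large sets, the excess demand is controlled by the students who cannot reach the set. Put $A_k(T)=\{i\notin Z:r_i(T)>k\}$.

**Lemma 8.** *There are constants $k_0$ and $c_2$ with the following property. For each integer $k$ with $k_0\le k\le\min(\ell,\ln n)$, there is a function $e_k\ge0$ of the market and $\sigma$ such that $\mathbb Ee_k\le Cn(e^{-ck}+n^{-c})$, and*
$$\Gamma_k(T)\ge|T|+c_2|A_k(T)|-e_k$$
*for every good pair and every $T$ disjoint from $D$ with $|T|\ge\delta n$.*

### 4.4 Bounded Average Rank

We can now prove the main result.

**Theorem 2.** *Let $\ell=n$ and fix $\rho\in(0,1]$. In every market one can choose an ex-post stable random matching $q$ that weakly sd-dominates $p$, in such a way that*
$$\mathbb E\,\mathrm{avgrank}(q)\le C\qquad\text{and}\qquad\mathbb E\,\mathrm{tail}_k(q)\le C(e^{-ck}+n^{-c})\quad\text{for all }k.$$
*In particular, the expected average rank of DA-PIRMES is bounded independently of $n$.*

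*Proof.* For each $\sigma$ we construct a matrix $q^\sigma\in\mathcal F(\sigma)$ that weakly sd-dominates $\mathbb E_x[M_x\mid\sigma]$. Then $q=\mathbb E_xq^{\sigma(x)}$ weakly sd-dominates $p$, and it is ex-post stable by Lemma 3.

If the pair is not good, take $q^\sigma=\mathbb E_x[M_x\mid\sigma]$. These pairs contribute $O(n^{-c})$ to every expected tail. By Lemma 4(b) and the Cauchy–Schwarz inequality, they contribute $o(1)$ to the expected average rank. From now on, fix a good pair.

*The construction.* For each $i\notin Z$ and each $t$ with $\mathbb P_x(t_i=t\mid\sigma)>0$, create a *parcel* $(i,t)$ of that mass. It may be sent to any school outside $D$ at which $i$ is top and which has rank at most $t$ for her. Parcels may be split. All mass must be sent, and every school outside $D$ must receive mass one. DA itself provides a feasible solution.

Every feasible solution, together with $\sigma$, weakly sd-dominates $\mathbb E_x[M_x\mid\sigma]$. It also lies in $\mathcal F(\sigma)$. Indeed, each permitted school is at least as good for $i$ as her school in some weakly stable matching containing $\sigma$.

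Let $\theta=2^{-J_0-1}$. Sending mass to a school of rank $j$ costs
$$\varphi(j)=j+\min(e^{\theta j},n^{\rho/8})$$
per unit. We let $q^\sigma$ be a solution of minimum cost.

*Prices.* By linear programming duality, there are prices $w_s$ for $s\notin D$ such that each parcel goes only to permitted schools minimizing $\varphi(\text{rank})+w_s$.

Suppose that all prices in $T$ are at most $\lambda$. The parcels that may be sent to $T$ at rank at most $K$ have total mass $\Gamma_K(T)$. They all go to schools of price at most $\lambda+\varphi(K)$. Hence
$$\#\{s:w_s\le\lambda+\varphi(K)\}\ge\Gamma_K(T).\tag{6}$$

Write $w_{(m)}$ for the $m$-th smallest price, and shift the prices so that $w_{(\lceil\delta n\rceil)}=0$. In both cases of the definition of $K(m)$, we have $\varphi(K(m))\le C\sqrt{n/m}$. Applying (6) and Lemma 7 to the $m$ cheapest schools gives
$$w_{(2m)}\le w_{(m)}+C\sqrt{n/m}\qquad(m_0\le m\le\delta n).$$
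Doubling $m$ until it exceeds $\delta n$, we obtain
$$w_{(m)}\ge-C\sqrt{n/m}\qquad(m\ge m_0).\tag{7}$$
Let $T(\lambda)=\{s\notin D:w_s\le\lambda\}$. Then $|T(0)|\ge\delta n$.

*The average rank.* Suppose that some mass of student $i$ goes to school $s$ at rank $j$. If $j>r_i(T(0))$, her first top school in $T(0)$ is also permitted. Therefore $\varphi(j)+w_s\le\varphi(r_i(T(0)))$. The increments of $\varphi$ are at least one, so in all cases
$$j\le r_i(T(0))+(-w_s)^+.$$
By (5) and (7), the schools outside $D$ other than the $m_0$ cheapest contribute at most
$$C_1n+\sum_{m\le n}C\sqrt{n/m}\le Cn$$
to the total rank.

The other schools receive mass $m_0+d$. None of this mass has a larger rank than under DA, so it contributes at most
$$(m_0+d)\tau+\mathbb E_x\Big[\sum_i(t_i-\tau)^+\ \Big|\ \sigma\Big].$$
By Lemma 4, the expectation of this quantity over good pairs is $O(n)$. This proves the first bound.

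*The tail.* Let $k$ exceed a sufficiently large constant, and assume that $k\le\ln n$ and $e^{4\theta k}\le n^{\rho/8}$. Put
$$L=\lceil e^{\theta k}\rceil,\qquad T_h=T(h\varphi(k)),\qquad A=A_k(T_L).$$
For $0\le h<L$ we have $A\subseteq A_k(T_h)$. Thus (6) and Lemma 8 give
$$|T_{h+1}|\ge|T_h|+c_2|A|-e_k.$$
Summing over $h$ yields $c_2|A|\le n/L+e_k$. Also, by (7), at most $m_0+Cn/L^2$ schools have price below $-L$.

Consider mass of a student $i\notin A\cup Z$ that goes at rank $j>k$ to a school of price at least $-L$. This mass could have gone to $T_L$ at rank at most $k$. Hence
$$\varphi(j)\le(L+1)\varphi(k)+L<e^{4\theta k}\le\varphi(4k),$$
and so $j<4k$. It follows that
$$n\,\mathrm{tail}_{4k}(q^\sigma)\le d+m_0+Cn/L^2+(n/L+e_k)/c_2.$$
The expectation over good pairs is at most $Cn(e^{-ck}+n^{-c})$. This proves the second bound for ranks up to a constant multiple of $\ln n$. Monotonicity of the tail extends it to larger ranks, and bounded ranks are absorbed by $C$. ∎

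### 4.5 Short Lists and Unassigned Students

Let $\rho=1$, fix $\ell$, and let $n$ grow. By (3) and Theorem 1(b), DA leaves a share $\Theta(1/\ell)$ of the students unassigned, and no ex-post improvement changes this share.

**Theorem 3.** *Let $\rho=1$ and $\ell\le\sqrt n$. The expected share of students left unassigned by DA-PIRMES is at most $C(e^{-c\ell}+n^{-c})$.*

By Theorem 1(c), the exponential term is optimal up to its constants.

*Proof.* Here $\sigma=\emptyset$ and $m_0=O(1)$. Put $k=\lfloor\min(\ell/20,\ln n)\rfloor$. We may assume that $k\ge k_0$ and that the pair is good.

Form parcels as before, including those with $t=n+1$. Permit $(i,t)$ to use the schools of rank at most $\min(t,\ell)$, each of capacity one. Start from the flow given by DA and augment it to a maximum flow. Augmenting paths never reduce the mass sent by a parcel. The resulting fractional matching therefore weakly sd-dominates $p$.

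By the max-flow min-cut theorem, its unassigned mass is
$$u=\max_T\big(|T|-\Gamma_\ell(T)\big).$$
If $|T|\ge\delta n$, the difference is at most $e_k$ by Lemma 8. Let
$$m_1=\max\big(\sqrt n,\ n\exp(2-k/2^{J_0})\big).$$
If $m_1\le|T|\le\delta n$, then $K(|T|)\le k$, and the difference is negative by Lemma 7. For smaller sets it is at most $m_1$. So $u\le e_k+m_1$, whose expectation is at most $Cn(e^{-c\ell}+n^{-c})$.

Decompose the fractional matching into matchings. In each of them, move students to preferred empty schools for as long as possible. There are no priorities, so the resulting matchings are weakly stable.

This lottery has expected total rank at most $(n+1)u+n\ell$. The same bound holds for DA-PIRMES, which therefore leaves mass at most $u+\ell$ unassigned. ∎

## 5 A Linear Programming Framework

The construction above conditions on events of very small probability. An algorithm can avoid this, because $\mathcal F(\sigma)$ can be written down from a single DA outcome. It also does not need $p$, which is #P-hard to compute [4].

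**Theorem 4.** *Let $\ell=n$.*

*(a) For every $\varepsilon\in(0,1)$, a randomized algorithm computes in time $\mathrm{poly}(n,1/\varepsilon)$ a lottery over weakly stable matchings with expected average rank at most $C$. In every market, with probability at least $1-1/n$, each student's probability of receiving one of her first $k$ choices is at least its value under $p$ minus $\varepsilon$, for all $k$.*

*(b) If $\rho=1$, there is a polynomial-time randomized mechanism with expected average rank at most $C$ whose random matching is ex-post stable and weakly sd-dominates $p$ in every market.*

*Proof.* Assume without loss of generality that $\varepsilon\le1/n$. A *cumulative probability* is the probability that a given student receives one of her first $k$ choices.

(a) Sample $R=\lceil C\varepsilon^{-2}\ln n\rceil$ draws. Let $\sigma_1,\dots,\sigma_R$ be their exception sets, and let $\hat p$ be the mean of their DA outcomes. Choose matrices $y^r\in\mathcal F(\sigma_r)$ that minimize the average rank of their mean. We require each cumulative probability of the mean to be at least that of $\hat p$ minus $2\varepsilon/3$.

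This linear program has polynomial size, and the DA outcomes are feasible for it. Decomposing the $y^r$ as in Lemma 3 gives the lottery.

Let $q$ be as in Theorem 2. By Hoeffding's inequality, with probability at least $1-1/n$, all cumulative probabilities of $\hat p$ and of $R^{-1}\sum_rq^{\sigma_r}$ are within $\varepsilon/3$ of those of $p$ and $q$, respectively. In that event the output has the stated guarantee. Moreover, $y^r=q^{\sigma_r}$ is feasible, so the optimum is at most $\mathrm{avgrank}(q)+1$. The complementary event adds at most one to the expectation.

(b) Now every doubly stochastic matrix is ex-post stable. Sample as above with $\varepsilon=1/n$. Minimize the average rank subject to exact weak sd-dominance over $\hat p$, and draw a matching from the solution. The expectation of $\hat p$ over the samples is $p$, so the mechanism weakly sd-dominates $p$.

On the same Hoeffding event, replacing $p$ by $\hat p$ changes
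$$\Gamma_K(T)=\sum_{i:\,r_i(T)\le K}\mathbb P_x\big(t_i\ge r_i(T)\big)$$
by less than one. Hence Lemma 7 holds for $\hat p$ with $2m$ in place of $3m$. This suffices for (7). Since $m_0=O(1)$ and $\tau=n$, the average-rank argument of Theorem 2 applies unchanged. ∎

## 6 Conclusions

In the random markets studied here, the timing of a Pareto-improvement changes the order of magnitude of its effect. After the draw, the rank distribution keeps a polynomial tail even if stability is abandoned. Before the draw, an exponential tail and a bounded average rank are compatible with ex-post stability and with every student's DA guarantee.

**Future directions.** Our proofs assume uniform preferences, unit capacities, equally many students and seats, and independently drawn top classes. Correlated preferences, walk zones and larger schools are the natural next cases.

Two questions remain within the present model. We do not know whether Theorem 3 extends to $\rho<1$. Also, for $\rho<1$ we separate ex-ante from ex-post improvements only through their tails, and we do not determine the best average rank of a stable ex-post improvement.

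## A Missing Proofs from Section 4

### Proof of Lemma 4 and Theorem 1(a)

For $\ell=n$, we generate entries as in [27, 17]. Take an i.i.d. sequence of *coupons*. Each names a uniform school and is independently labeled top with probability $\rho$.

Run DA one proposal at a time. The proposing student reads coupons until one names a school that she has not listed, and that coupon becomes her next entry. The run ends at the first time $W$ at which every school has appeared. Thus
$$\sum_it_i\le W,\qquad\mathbb EW=nH_n,\qquad\mathbb EW^2\le Cn^2\ln^2n.$$

If $\rho=1$, then $d=0$ and $\tau=n$, so Lemma 4 holds with $\gamma=1/8$. With complete lists, a student facing $u$ free schools has expected rank $(n+1)/(u+1)$, which gives Theorem 1(a).

From now on, let $\rho<1$ and $\gamma=\min(\rho/8,(1-\rho)/4)$.

*No student reads many coupons.* Put $W_1=\lceil(1+\gamma)n\ln n\rceil$. A school is *open* until it appears on a top coupon. With probability $1-O(n^{-\gamma})$:

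- $W\le W_1$;
- no school appears more than $\ln^2n$ times among the first $W_1$ coupons;
- at least $n^{2\gamma}$ schools are still open after these coupons.

For the last statement, the expected number of open schools is at least $cn^{1-\rho(1+\gamma)}\ge cn^{3\gamma}$. The indicators are negatively correlated, so Chebyshev's inequality applies.

Fix a student. A *trial* is a coupon that she reads and that names an open school she has not listed. A trial is top with probability $\rho$, and in that case she is accepted.

Every open school on her list came from a trial. Suppose that she has had fewer than $\ln^3n$ trials and that at least $n^{2\gamma}$ schools are open. Then her next coupon is a trial with probability at least $n^{2\gamma-1}/2$. On the event above, Chernoff bounds now give the following, except with probability $n^{-\omega(1)}$: if she reads $n^{1-\gamma}$ coupons, she has at least $\ln^3n$ trials and is accepted more than $1+\ln^2n$ times.

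However, each coupon names her current school with probability at most $1/n$. Except with probability $n^{-\omega(1)}$, she is displaced at most $\ln^2n$ times up to time $W_1$. Hence she reads fewer than $n^{1-\gamma}$ coupons.

We obtain an event $\mathcal E$ of probability $1-O(n^{-\gamma})$ with the following property. For every school $s$, the students who list $s$ during the run read at most $n^{1-\gamma}\ln^2n\le n$ coupons in total.

*The number of exceptions.* Fix $s$ and condition on the subsequence of coupons that do not name $s$. Let $W'$ be the length of its shortest prefix containing all other schools. Cut the full sequence into blocks, each ending with a coupon of this subsequence. The blocks are conditionally independent, and each starts with a top coupon for $s$ with probability $\rho/n$. DA reads the first $W'$ blocks.

On $\mathcal E$, at least $W'-n$ of these blocks are started by a student who has not listed $s$. Whether this is so is known before the block is read. If $s\in D$, then $s$ receives no top proposal, so none of those blocks starts with a top coupon for $s$.

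The variable $W'$ is a sum of independent geometric variables with success probabilities $u/(n-1)$. Therefore
$$\mathbb P(s\in D,\ \mathcal E)\le\mathbb E(1-\rho/n)^{W'-n}\le C\prod_{u=1}^{n-1}\frac u{u+\rho(n-1)/n}\le Cn^{-\rho}.$$
It follows that $\mathbb E\min(d,d_*)\le Cn^{1-\rho}+d_*\mathbb P(\mathcal E^c)\le Cn^{1-\rho}$. This is Lemma 4(a).

*Large ranks.* A school outside $D$ that is held at rank at most $\tau$ has received a top proposal of rank at most $\tau$. Hence $U'_\tau\le d+\#\{i:t_i>\tau\}$. By part (a), inequality (3) and Jensen's inequality,
$$\mathbb EH_{U'_\tau}\le\ln(Cn^{1-\rho})+H_n\,\mathbb P(d\ge d_*)\le(1-\rho)\ln n+C.$$
Lemma 2 now gives $\mathbb EQ_\tau\ge n\ln n-Cn$. Since
$$\mathbb EQ_\tau+\mathbb E\sum_i(t_i-\tau)^+=\mathbb E\sum_it_i\le nH_n,$$
both Lemma 4(b) and Theorem 1(a) follow. ∎

### Proof of Lemma 5

By Lemma 4(a), it suffices to consider outcomes with $d<d_*$. Fix $j\le K_*$ and let $I=\{i:x_i\le1/(20j)\}$.

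Except with probability $Ce^{-cn/j}$, the size of $I$ lies between $0.045n/j$ and $0.055n/j$, and at most $n/(10j)$ students are unassigned. The latter statement is trivial if $\ell=n$. If $\rho=1$, it follows from (3) at rank $20j$.

At the turn of a student of $I$ in $\mathrm{SD}(x,Z)$, the number of free schools is then at most $|I|+d+n/(10j)\le n/(4j)$.

Now fix $x$ and a set $Y$ of fewer than $d_*$ students. Call $i\in I\setminus Y$ *lucky* if, at her turn in $\mathrm{SD}(x,Y)$, at most $n/(4j)$ schools are free and one of them is among her first $j$ choices. Given the past, this has probability at most $1/4$. So more than $|I|/3$ students are lucky with probability at most $e^{-cn/j}$.

There are at most $\exp(2n^{1-7\rho/8}\ln n)$ sets $Y$, whereas $n/j\ge n^{1-\rho/8}$. A union bound thus covers all $Y$ and $j$, and in particular $Y=Z$. By Lemma 1, at least $2|I|/3-d\ge n/(40j)$ students of $I$ have $t_i>j$. ∎

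### Proof of Lemma 8

Call a student *late* if $x_i\le1/k$, and *early* otherwise. Let $V(x)$ be the set of schools that are free in $\mathrm{SD}(x,\emptyset)$ after all early students have chosen. Let $B(x)$ consist of the schools in $V(x)$ that no late student has among her first $k$ choices. Put $b_s=\mathbb P_x(s\in B(x))$.

For a set $A$ of students, let $S_k(A)$ be the set of schools that occur as top entries of its members at positions at most $k$. All estimates below are uniform in $k$.

We first show that $B(x)$ is large and varies substantially with the draw.

**Claim 1.** *W.h.p. the market satisfies*
$$\mathbb P_x\Big(|B(x)|\ge\frac n{10k}\Big)\ge\frac78\qquad\text{and}\qquad\sum_s\mathbb P_x(s\in V(x))^2\le\frac{Cn}{k^2}.$$

*Proof.* W.h.p. the number $v$ of late students lies between $n/(2k)$ and $3n/(2k)$. Always $|V(x)|\ge v$, and the lists of the late students are independent of $V(x)$.

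Given $x$ and $V(x)$, the size of $B(x)$ thus has mean at least $v(1-k/n)^v\ge n/(4k)$. Its variance is at most its mean, by negative correlation. So $|B(x)|\ge n/(10k)$ w.h.p., and Markov's inequality gives the first statement.

For the second, let $x'$ be an independent draw and put $X=|V(x)\cap V(x')|$. The sum in the claim is the conditional expectation of $X$ given the market. By Lemma 1, changing one student's entries and lottery numbers changes $X$ by at most two. Hence $X$ and its conditional expectation both have variance $O(n)$. Since $k\le\ln n$, it suffices to show that $X\le Cn/k^2$ with probability at least $1/2$.

Run the early students of both serial dictatorships. Let $a_i$ and $a'_i$ be the numbers of entries that $i$ inspects, counted as zero when she is late. By (4), w.h.p. all these numbers are at most $\ln^3n$.

The size of $V(x)$ is the number of late students plus the number of unassigned early students. By (3), w.h.p. it is at most $4n/(\rho k)$.

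While $u$ schools are free, an entry at a position at most $\ln^3n$ is a free top school with probability at most $\rho u/(n-\ln^3n)$. Compare with independent geometric waiting times for $4n/(\rho k)<u\le n$. Their sum has mean at least $(n/\rho)\ln k-Cn$ and variance $O(nk)$. Hence w.h.p.
$$\sum_ia_i\ge(n/\rho)\ln k-Cn,$$
and the same holds for $\sum_ia'_i$.

Apply (4) to the draw in which $i$ has the larger number. This gives
$$\mathbb E\min(a_i,a'_i)\le\mathbb E\Big[1+\frac2{\rho\max(x_i,x'_i)}\Big]=1+\frac4\rho.$$
By Markov's inequality, with probability at least $4/5$ the two runs together reveal
$$\sum_i\max(a_i,a'_i)\ge(2n/\rho)\ln k-Cn$$
distinct entries.

W.h.p. each school occurs in the first $\ln^3n$ positions of at most $2\ln^3n$ students. So on an event $\mathcal E'$ of probability at least $3/4$, the following holds for every $s$: at least $(2n/\rho)\ln k-Cn$ entries are revealed by students who have not yet listed $s$.

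Given the past, each such entry is a top entry for $s$ with probability at least $\rho/n$. If one of them is, then $s\notin V(x)\cap V(x')$. Hence $\mathbb E[X\mathbf 1_{\mathcal E'}]\le Cn/k^2$, and Markov's inequality completes the proof. ∎

Let $G=\{s:b_s\ge1/(160k)\}$.

**Claim 2.** *There is a constant $\kappa$ such that each student has at least $\kappa k$ top entries in $G$ among her first $k$ entries, except with probability $C(e^{-ck}+n^{-c})$.*

*Proof.* Fix $i$. Let $\Sigma_i$ be the event that $x_i>1/2$ and $\bar t_i\le k/2$. Define
$$b^i_s=\mathbb P_x(\Sigma_i,\ s\in B(x)),\qquad G_i=\{s:b^i_s\ge1/(160k)\}\subseteq G.$$
The set $G_i$ does not depend on the entries of $i$ beyond position $k/2$.

By (4) and Markov's inequality, $\mathbb P_x(\Sigma_i)\ge1/4$ except with probability $Ce^{-ck}$. When this and Claim 1 hold,
$$\sum_sb^i_s\ge\frac n{80k}\qquad\text{and}\qquad\sum_s(b^i_s)^2\le\frac{Cn}{k^2}.$$
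At least $n/(160k)$ of the first sum comes from $G_i$. The Cauchy–Schwarz inequality then gives $|G_i|\ge c_3n$ for a constant $c_3$.

Now condition only on the other students' entries and on the first $\lfloor k/2\rfloor$ entries of $i$. If $|G_i|\ge c_3n$, each of her further entries up to position $k$ is a top entry in $G_i$ with conditional probability at least $\rho c_3/2$. The Chernoff bound proves the claim with $\kappa=\rho c_3/8$. ∎

**Claim 3.** *There are a constant $c_4<1$ and a function $\beta\ge0$ of the market, with $\mathbb E\beta\le Cn(e^{-ck}+n^{-c})$, such that*
$$\sum_{s\in S_k(A)}b_s\ge c_4(|A|-\beta)\qquad\text{whenever }|A|\le C_1n/k.$$

*Proof.* Let $z_0=4^{-8/\kappa}$. Consider a set of $a$ students, where $z=2ka/n\le z_0$, and reveal their first $k$ entries. Each entry repeats an earlier school with conditional probability at most $z$.

For $k\ge k_0$ large, the probability that some set of size $a$ has at least $\kappa ka/2$ repeats is at most
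$$\Big(\frac{2ek}z\,2^kz^{\kappa k/2}\Big)^a\le z^{2a}.$$
The sum over all admissible $a$ is $O(k^2/n^2)$. If such a set exists, put $\beta=n$. Otherwise let $\beta$ be the number of students for whom Claim 2 fails.

In the latter case, remove those students from $A$. Keep as many of the rest as possible, up to $\lfloor z_0n/(2k)\rfloor$. Since $|A|\le C_1n/k$, the number $a$ of students kept is at least $c(|A|-\beta)$. Their top entries include at least $\kappa ka/2$ distinct schools of $G$. These schools have total weight at least $\kappa a/320$. ∎

We now prove the lemma. Fix a good pair and a set $T$ as in the statement, and let $A=A_k(T)$. By (5), $|A|\le C_1n/k$.

For a draw with exception set $\sigma$, let $B'$ be the set of schools outside $D$ that are not held at rank at most $k$ in $M_x$. Exactly $|B'|$ students outside $Z$ have $t_i>k$.

The count defining $\Gamma_k(T)$ includes the holders of $T\setminus B'$. It also includes all students outside $Z\cup A$ with $t_i>k$. It is therefore at least
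$$|T|+|B'\setminus T|-\#\{i\in A:t_i>k\}.$$

By Lemma 1, a school in $B(x)\setminus D$ is empty or held by a late student. Hence $B(x)\subseteq B'\cup D$. Also, $S_k(A)$ is disjoint from $T$. Thus
$$|B'\setminus T|\ge|B(x)\cap S_k(A)|-d.$$

Put $c_2=c_4/2$. Keeping $A$ fixed, define for all draws
$$f(x)=|B(x)\cap S_k(A)|-\#\{i\in A:x_i\le c_2\}.$$
By Lemma 1, changing one coordinate of $x$ changes $f$ by at most $k+2$. Claim 3 gives $\mathbb E_xf\ge c_2|A|-\beta$.

Apply (2), using $\mathbb P_x(\sigma)\ge n^{-2d-2}$ and $d<d_*$. We obtain $\Gamma_k(T)\ge|T|+c_2|A|-e_k$, where
$$e_k=\beta+d_*+(k+2)\sqrt{n(d_*+1)\ln n}+\mathbb E_x\big[\#\{i:x_i>c_2,\ t_i>k\}\ \big|\ \sigma\big].$$
This quantity does not depend on $T$. Its first term is bounded in Claim 3, and its two middle terms are $O(n^{1-c})$. By (4), its last term has expectation at most $ne^{-\rho c_2k/2}$. Hence $\mathbb Ee_k\le Cn(e^{-ck}+n^{-c})$. ∎
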